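# When Learning Diverse Kernels Makes Them Identical: Bandwidth Collapse in Aggregated Two-sample and Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

DUAL learns a pool of kernels by maximizing a covariance-whitened aggregate of MMD or HSIC statistics, with the aim of making the kernels diverse. We ask whether this objective actually pushes kernels apart, and show that on standard families of alternatives it pulls them together. For any number $c$ of kernels and any two unequal bandwidths, the objective can be strictly increased by moving one of the two toward the other. Hence every stationary pool consists of $c$ copies of one kernel, and the training problem has no local maximum among distinct kernels. This holds with high probability for weakly perturbed Gaussians and Gaussian blobs, for oscillating differences and dependence, and for *any* two distinct sub-Gaussian distributions padded with enough Gaussian noise coordinates. Moreover, a ridge $\lambda$ conceals the collapse, since it keeps the bandwidths apart by the exact order $\lambda^{1/(2c)}$ at an interior optimum. Finally, the collapse can be statistically desirable. There are alternatives against which nearly identical Gaussian kernels have power close to one, while every Gaussian pool with pairwise correlations below a prescribed bound has power close to the significance level.

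## 1 Introduction

Kernel tests compare distributions through the Maximum Mean Discrepancy (MMD) [1] and detect dependence through the Hilbert–Schmidt Independence Criterion (HSIC) [2]. Their power depends strongly on the kernel, so current tests usually combine several.

**Related works.** Kernels can be combined by multiple testing [3], by a soft maximum [4], or by optimizing a linear combination [5]. Chatterjee and Bhattacharya [6] take the Mahalanobis norm of a vector of MMD statistics and derive its asymptotics for a given pool. Zhou et al. [7] introduce DUAL, which maximizes this norm over the kernels and then selects coordinates by their signs. They argue that correlated kernels are redundant and that the null covariance in the objective encourages diversity. The guarantees in [6, 7] treat the pool as given and do not describe the optimal pools.

The closest mathematical work is in approximation theory. It is classical that exponents *can* coalesce in a best fit by exponential sums [8]. Nørsett and Wolfbrandt [9] and Borwein [10] proved that one repeated pole is optimal in certain real-pole approximations of the exponential function. Our proofs use total positivity and zero counting [11], together with the variable-projection form of a least-squares gradient [12]. To our knowledge, the pairwise attraction law below, which holds at every pool and survives sampling noise, is new.

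**Motivations.** Whitening makes an exact duplicate of a kernel worthless, which suggests that kernels should repel. However, the whitened statistic depends only on the linear span of the pool, and two almost equal kernels span a kernel and its derivative in the bandwidth. This leads to our question: *does maximizing the diversity-aware statistic produce diverse kernels?*

**Contributions.** We prove that bandwidths attract whenever the signal occupies a single spectral scale. With $r$ scales, a stationary pool has at most $2r-1$ distinct interior bandwidths, however many kernels it contains (Theorem 1). We transfer both statements to the actual training objectives of MMD-DUAL and HSIC-DUAL (Theorem 2). We then find the exact order of the spacing created by a ridge (Theorem 3), and show that enforcing diversity can cost essentially all of the test power (Theorem 5).

## 2 Preliminaries

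This section recalls the aggregated statistic and extends it to pools with repeated bandwidths. We use Gaussian kernels $\kappa_\sigma(x,y)=e^{-\|x-y\|^2/\sigma^2}$ or Laplacian kernels $\kappa_\sigma(x,y)=e^{-\|x-y\|/\sigma}$. A *pool* is a list of $c\ge2$ bandwidths for one of these families. A *window* $I$ is a nondegenerate compact interval of admissible parameters.

**MMD and HSIC.** Both are estimated by $U_n(\sigma)=\binom n2^{-1}\sum_{i<j}h_\sigma(w_i,w_j)$. For MMD, $w=(x,y)\sim P\otimes Q$ and
$$h_\sigma(w,w')=\kappa_\sigma(x,x')+\kappa_\sigma(y,y')-\kappa_\sigma(x,y')-\kappa_\sigma(y,x').$$
For HSIC, $w$ consists of two observations $(x_1,y_1),(x_2,y_2)$. Then $h_\sigma$ is one quarter of the product of the MMD cores on $(x_1,x_2)$ and on $(y_1,y_2)$, where we use the same bandwidth in both factors.

**The DUAL objective and test.** A null sample $w_1^*,\dots,w_n^*$ is drawn with replacement, from the pooled data for MMD and from the two marginals separately for HSIC. Put
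$$\widehat G(\sigma,\sigma')=n^2\tbinom n2^{-2}\sum_{i<j}h_\sigma(w_i^*,w_j^*)\,h_{\sigma'}(w_i^*,w_j^*).$$
With $\mathbf U=(U_n(\sigma_i))_i$ and $\widehat\Sigma=(\widehat G(\sigma_i,\sigma_j))_{i,j}$, DUAL maximizes
$$T_n=n^2\,\mathbf U^\top\widehat\Sigma^{-1}\mathbf U \tag{1}$$
on training data.

For testing, let $Z=n\widehat\Sigma^{-1/2}\mathbf U$, and let $F$ be the sign vector of $Z$ on the training data. The test statistic is $\mathcal T=\sum_i(F_iZ_i)_+^2$, with $Z$ computed on independent test data. Multiplying each $h(w_i,w_j)$ by Rademacher signs $\varepsilon_i\varepsilon_j$ gives replicates $\mathcal T^1,\dots,\mathcal T^B$. The test rejects if $\mathcal T$ exceeds the empirical $(1-\alpha)$-quantile of $\mathcal T,\mathcal T^1,\dots,\mathcal T^B$. We fix $B$ with $(B+1)\alpha\ge1$.

**Repeated bandwidths.** A *pair* $(m,G)$ consists of a smooth function on $I$ and a smooth positive semidefinite kernel on $I^2$. For distinct $s_1,\dots,s_c$, its objective is $J(s)=\mathbf m^\top\mathbf G^{-1}\mathbf m$, where $\mathbf m=(m(s_i))$ and $\mathbf G=(G(s_i,s_j))$. A change of basis gives
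$$J(s)=\widetilde{\mathbf m}^\top\widetilde{\mathbf G}^{-1}\widetilde{\mathbf m},\qquad \widetilde m_k=m[s_1,\dots,s_k],\quad \widetilde G_{kl}=G[s_1,\dots,s_k;\,s_1,\dots,s_l], \tag{2}$$
where brackets denote divided differences. The pair is *regular of order $c$* if $\widetilde{\mathbf G}$ is invertible throughout $I^c$. In that case (2) extends $J$ to a smooth symmetric function on $I^c$.

The statistic $T_n/n^2$ is the objective of the *empirical pair* $(U_n,\widehat G)$. The *population pair* is $m(\sigma)=\mathbb E h_\sigma$ and $G(\sigma,\sigma')=2\mathbb E_0[h_\sigma h_{\sigma'}]$. Here $\mathbb E_0$ refers to the pooled law $(P+Q)/2$ for MMD and to the product of the marginals for HSIC.

## 3 Motivation

We begin with an example that can be computed by hand. For a high-frequency oscillating difference between two densities on $\mathbb R^2$, the population pair of the Gaussian family rescales to $m(s)=e^{-s}$ and $G(s,s')=1/(s+s')$ (Appendix B.2). Here $s$ is proportional to the squared bandwidth. Gram–Schmidt gives
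$$J(s_1,s_2)=2s_1e^{-2s_1}+2s_2\left(\frac{(s_1+s_2)e^{-s_2}-2s_1e^{-s_1}}{s_2-s_1}\right)^2 .$$

| Pool | Null correlation | Objective |
|---|---|---|
| best single kernel, $s=0.5$ | – | 0.368 |
| $(0.5,\ 3.5)$ | 0.66 | 0.551 |
| $(1.2,\ 2.3)$ | 0.95 | 0.744 |
| $s_1,s_2\to1+1/\sqrt2$ | $\to1$ | 0.767 |

**Highly correlated kernels need not be redundant.** Two almost identical kernels more than double the objective of the best single kernel. Their difference is small, but so is its noise, and whitening removes this common scale.

**The least diverse pool is the best one.** The last row is the supremum over all pools of size two. The next section shows that the same happens for every pool size.

## 4 Attraction Between Aggregated Kernels

Call a pool *collapsed* if all its entries are equal. Call it *stationary* if no feasible direction in $I^c$ has positive directional derivative. Stationary pools include all local maxima and all fixed points of projected gradient ascent.

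**Definition 1.** The objective of a pair that is regular of order $c$ is *attractive* if, for every $s\in I^c$ and $i\ne j$:

- (a) if $s_i<s_j$, then $\partial_iJ(s)>0$ or $\partial_jJ(s)<0$;
- (b) if $s_i=s_j$ and $\partial_iJ(s)=0$, then $(\partial_i-\partial_j)^2J(s)<0$.

By (a), **every stationary pool of an attractive objective is collapsed**. Applying this on the window $[\min_i s_i,\max_i s_i]$ shows that each non-collapsed pool is strictly beaten by a collapsed pool between its extremes. Condition (b) makes attraction stable under perturbation.

**Spectral pairs.** Let $\phi_s(t)=e^{-st}$, or let $\phi_s(t)=(1+st)^{-\nu}$ with $s,\nu>0$. Up to normalization, these include the Fourier transforms of the Gaussian and Laplacian kernels at squared frequency $t$. A *spectral pair with $r$ scales* is
$$m(s)=\sum_{l=1}^rA_l\,\phi_s(t_l),\qquad G(s,s')=\int_0^\infty\phi_s(t)\phi_{s'}(t)\,\mu(dt), \tag{3}$$
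where $A_l,t_l>0$. The measure $\mu$ on $(0,\infty)$ is arbitrary, provided that it has infinite support and that $\phi_s\in L^2(\mu)$ for $s$ in a neighbourhood of $I$.

**Theorem 1.** *For every $c\ge2$, every window, and every spectral pair with $r$ scales, the following hold.*

1. *If $r=1$, then $J$ is attractive.*
2. *At any pool, the entries $s_i$ with $\partial_iJ=0$ take at most $2r-1$ distinct values.*

**Remark 1.** Some hypothesis on the signal is necessary. If $m=\sum_{i=1}^cG(\cdot,s_i)$ for distinct $s_i$, then that pool is optimal by Bessel's inequality. Also, the common bandwidth of a collapsed optimum may be an endpoint of the window.

## 5 Two-sample and Independence Testing with Collapsed Kernels

### 5.1 Learning Multiple Identical Kernels

We now turn to the training objective (1). Fix $c\ge2$ and any window $I\subset(0,\infty)$, and consider four families of problems.

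**(A) Any alternative with irrelevant coordinates.** Let $P_0\neq Q_0$ be arbitrary sub-Gaussian laws on $\mathbb R^d$. Put $P=P_0\otimes\mathcal N(0,\mathbf I_D)$ and $Q=Q_0\otimes\mathcal N(0,\mathbf I_D)$. Use Gaussian kernels with bandwidths in $D^{1/4}I$. On this scale, null correlations between different bandwidths have limits strictly between 0 and 1, so diverse pools are available.

**(B) Gaussians and Gaussian blobs.** Let $P=N^{-1}\sum_{k=1}^N\mathcal N(Lz_k,\mathbf I_d)$, with distinct $z_k$ and $N\ge1$. Obtain $Q$ either by adding $\epsilon b_k$ to the means or by adding symmetric matrices $\epsilon B_k$ to the covariances, with the perturbations not all zero. Use Gaussian kernels with bandwidths in $I$. This includes a weakly perturbed version of the BLOB problem used in [7].

**(C) Oscillating differences.** Let $p$ be any bounded density on $\mathbb R^d$. Let $f$ be a real trigonometric polynomial with $|f|\le1/2$, whose frequencies are nonzero and have $r\ge1$ distinct norms. Put $f_\omega(x)=f(\omega x)-\mathbb E_pf(\omega X)$, and let $P,Q$ have densities $p(1\pm f_\omega)$. Use Gaussian or Laplacian kernels with bandwidths in $\omega^{-1}I$.

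**(D) Oscillating dependence.** Take $(p,f)$ and $(\tilde p,\tilde f)$ as in (C), each with $r=1$, and the joint density $p(x)\tilde p(y)(1+f_\omega(x)\tilde f_\omega(y))$. Use HSIC with Gaussian bandwidths in $\omega^{-1}I$. Up to amplitude, the sinusoid benchmark in [13] has this form.

**Theorem 2.** *Suppose that $D$, or both $L$ and $1/\epsilon$, or $\omega$, is sufficiently large. Then the data law has a neighbourhood in the weak topology such that, for data from any law in it, the following hold with probability $1-O(1/n)$.*

1. *In (A), (B), (D), and in (C) with $r=1$, the objective $T_n$ is attractive on the whole window. In particular, it has no local maximum among pools of distinct bandwidths, and all $c$ bandwidths merge along every maximizing sequence.*
2. *In (C) with general $r$, every stationary pool has at most $2r-1$ distinct bandwidths in the interior of the window.*

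### 5.2 Diversity Created by Regularization

Both [6] and [7] suggest replacing $\widehat\Sigma$ by $\widehat\Sigma+\lambda\mathbf I$ for numerical reasons. This separates the bandwidths, by an amount whose order we can determine. The next result is deterministic, so it applies to the empirical pair on the event of Theorem 2(1).

**Theorem 3.** *Let $J$ be attractive, and let $J_\lambda=\mathbf m^\top(\mathbf G+\lambda\mathbf I)^{-1}\mathbf m$. Put $q=2$ if some maximizer of $J$ has zero gradient, as an interior maximizer does, and put $q=1$ otherwise. There is a constant $C$ such that, for all small $\lambda>0$, every maximizer of $J_\lambda$ on $I^c$ satisfies*
$$C^{-1}\lambda^{1/(2c-2+q)}\le|s_i-s_j|\le C\lambda^{1/(2c-2+q)}\qquad\text{for all }i\ne j .$$

**Remark 2.** The exponent makes the collapse easy to miss. For $c=5$ and $\lambda=10^{-5}$, we have $\lambda^{1/(2c)}\approx0.32$. Visibly different learned bandwidths therefore do not show that the unregularized objective favours diversity.

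### 5.3 The Price of Diverse Kernels

One might respond by constraining the kernels to be diverse. To see what this costs, consider (C) with Gaussian kernels of bandwidth $\sigma/\omega$ and $f(x)=\epsilon\cos x_1$. With $s=\sigma^2/4$ and $\gamma=d/2-1$, the limiting spectral pair is
$$m(s)=e^{-s},\qquad G(s,s')=\int_0^\infty e^{-(s+s')t}\,t^{\gamma}\,dt . \tag{4}$$
Its null correlations are $(2\sqrt{ss'}/(s+s'))^{d/2}$. Call a pool *$\rho$-diverse* if all its pairwise correlations are at most $\rho$. Single kernels count as $\rho$-diverse.

**Proposition 4.** *For the pair (4), the following hold.*

1. *The maximum of $J$ on $(0,\infty)^c$ exists and is at least $c/5$. It is attained only at collapsed pools $(z,\dots,z)$ for which $2z$ is a zero of the Laguerre polynomial $L_c^{(\gamma)}$.*
2. *For each $\rho<1$, every $\rho$-diverse pool of any size has $J\le C(\rho,d)$.*

Linear growth in $c$ is the order familiar from pointwise inequalities for exponential sums [14]. Once a pool is known to be collapsed, the Laguerre condition is of the type found by Clowes [15]. The gap between the two parts gives a separation in power for the complete test, including sign selection and the wild bootstrap.

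**Theorem 5.** *Fix the density $p$, a bound $\rho<1$ and a tolerance $\delta>0$. There are $\vartheta>0$ and a pool $\sigma^\star$ of distinct bandwidths, with all limiting null correlations above $1-\delta$, with the following property. In the setting above, let $n\to\infty$ with*
$$\omega\to\infty,\qquad\omega^{2d}/n\to0,\qquad n\epsilon^2\omega^{-d/2}\to\vartheta .$$
*Then the DUAL test with bandwidths $\sigma^\star/\omega$ has limiting power at least $1-\delta$. For every fixed $\rho$-diverse pool $\sigma$ of any size, the test with bandwidths $\sigma/\omega$ has limiting power at most $\alpha+\delta$.*

## 6 Conclusions

On several standard families of alternatives, covariance whitening makes learned bandwidths merge, and the spread left by a small ridge is an effect of that ridge. The merged pool amounts to one kernel together with its first $c-1$ bandwidth derivatives, and pools close to it can be far more powerful than any diverse pool. Formula (2) evaluates such pools without inverting the nearly singular matrix $\widehat\Sigma$.

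Our results concern pools from one bandwidth family. The thresholds in Theorem 2 are not explicit, and Theorem 5 compares fixed pools. Whether collapse also occurs for deep kernels or mixed families remains open.

# Appendix

## A Structure of the Aggregated Objective

For a general pair, treat $\phi_s$ and its $s$-derivatives as formal basis vectors. Define a bilinear form and a linear functional by $\langle\phi_s,\phi_{s'}\rangle=G(s,s')$ and $\Lambda\phi_s=m(s)$, extended by differentiation. For a spectral pair, these are the $L^2(\mu)$ inner product and $\Lambda v=\sum_lA_lv(t_l)$.

For a list $u=(u_1,\dots,u_k)$, let $\phi[u]$ be the divided difference, and let $V_u$ be the span of $\phi[u_1],\dots,\phi[u_1,\dots,u_k]$. Equivalently, $V_u$ is spanned by the $\partial_z^j\phi_z$ with $j$ less than the multiplicity of $z$ in $u$. We write $s_{-i}$ for $s$ with its $i$-th entry deleted, and we set $J=0$ on the empty list.

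Let $g\in V_s$ represent $\Lambda$ on $V_s$, so that the residual $R=\Lambda-\langle g,\cdot\rangle$ vanishes on $V_s$. Then
$$2\Lambda v-\|v\|^2=J(s)-\|v-g\|^2\qquad(v\in V_s). \tag{5}$$
Define $a_i$ and $b_i$ by
$$g\equiv a_i\,\phi[s]\pmod{V_{s_{-i}}},\qquad b_i=R\,\phi[s,s_i].$$

**Lemma 6.** *We have $\partial_iJ=2a_ib_i$. If $J$ is attractive, then all $a_i$ are nonzero at every maximizer.*

*Proof.* Order the list with $s_i$ last. Only the last basis vector $\phi[s]$ depends on $s_i$. Its derivative is $\phi[s,s_i]$, and its coefficient in $g$ is $a_i$. Differentiating $J=\max_{v\in V_s}(2\Lambda v-\|v\|^2)$ with the optimal coefficients held fixed gives the formula.

If $a_i=0$ at a maximizer, then $g\in V_{s_{-i}}$. Replacing $s_i$ by any point of $I$ therefore gives another maximizer, which contradicts the fact that all maximizers are collapsed. ∎

Say that a pair has property $(\mathrm S_r)$ if it is regular of order $c+2r$, and appending any $2r$ entries to any list of length at most $c$ strictly increases $J$.

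Two pairs are *equivalent* if they differ by a smooth invertible change of parameter, by positive constant factors, and by a map $(m,G)\mapsto(\varrho m,(\varrho\otimes\varrho)G)$ with $\varrho>0$ smooth. *Smooth convergence* means uniform convergence of each derivative.

**Lemma 7.** *Property $(\mathrm S_r)$ implies the conclusion of Theorem 1(2). Both attraction and $(\mathrm S_r)$ are invariant under equivalence and open under smooth convergence.*

*Proof.* Suppose that $\partial_iJ=0$ for $2r$ indices with distinct values $s_i$. Let $S_1$ consist of those with $a_i=0$, and let $S_2$ consist of the rest, which have $b_i=0$. Since the values are distinct, $g\in V_{s_{-S_1}}$ and $R$ vanishes on $V_{(s,s_{S_2})}$. Hence $J(s_{-S_1})=J(s,s_{S_2})$, contradicting $(\mathrm S_r)$.

An equivalence acts by an invertible triangular map on the derivatives at each node, so it preserves regularity. It changes $J$ only by a positive constant factor and by the same reparametrization in each coordinate. This preserves (a), (b) and $(\mathrm S_r)$.

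Divided differences are averages of derivatives. Hence regularity is open, and smooth convergence to a regular pair gives $J_k\to J$ in $C^2$. Openness of $(\mathrm S_r)$ follows by compactness.

Now suppose that $J$ is attractive while $J_k$ violates (a) or (b) at $s^k$. Along a subsequence, the indices $i,j$ are fixed and $s^k\to s$, with $s_i\le s_j$ and $\partial_iJ(s)\le0\le\partial_jJ(s)$. By (a), $s_i=s_j$, so both derivatives vanish by symmetry. By (b), $(\partial_i-\partial_j)^2J_k<0$ near $s$ for large $k$, which rules out a violation of (b). Moreover, $J_k$ is strictly concave and symmetric on the segment joining $s^k$ to its $(i,j)$-transposition. Thus $s_i^k<s_j^k$ implies $\partial_jJ_k<\partial_iJ_k$ at $s^k$, which rules out a violation of (a). ∎

## B Detailed Proofs of the Main Results

### B.1 Proof of Theorem 1

We first record a standard consequence of total positivity [11]. Zeros are counted with multiplicity.

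**Lemma 8.** *Let $\phi$ be either family in (3), and let $u$ be a list of length $k$.*

1. *A nonzero element of $V_u$ has at most $k-1$ zeros in $(0,\infty)$.*
2. *For any $\tau_1,\dots,\tau_{k-1}>0$, with repetitions allowed, there is $v\in\phi[u]+V_{u_{-k}}$ such that $v(t)$ has the sign of $\prod_l(\tau_l-t)$ for all $t>0$.*

*Proof.* We claim that, for all positive $\tau_1,\dots,\tau_k$, the determinant
$$D_k=\det\big(\phi[u_1,\dots,u_i;\tau_1,\dots,\tau_j]\big)_{i,j\le k}$$
is nonzero with sign $(-1)^{k(k-1)/2}$.

For $e^{-st}$, Rolle's theorem shows that a nonzero element of $V_u$ has at most $k-1$ real zeros. So $D_k\ne0$ for all real lists. At $u=\tau=0$ the matrix is diagonal with entries $(-1)^{i-1}/(i-1)!$, which fixes the sign.

For the second family, write
$$(1+st)^{-\nu}=\Gamma(\nu)^{-1}\int_0^\infty e^{-sx}\cdot t^{-\nu}e^{-x/t}\,x^{\nu-1}dx .$$
The integral Cauchy–Binet formula expresses $D_k$ as an integral, over $x_1<\dots<x_k$, of a product of two determinants. The determinant formed from $e^{-sx}$ has the claimed sign. The one formed from $t^{-\nu}e^{-x/t}$ never vanishes, by the same zero count in the variable $-1/t$. It is positive for increasing $\tau_j$, and hence for all lists. This proves the claim, and with it part 1.

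For part 2, take the unique $v\in\phi[u]+V_{u_{-k}}$ vanishing on $\tau_1,\dots,\tau_{k-1}$. Setting $\tau_k=t$, Newton's formula gives $v(t)=(D_k/D_{k-1})\prod_{l<k}(t-\tau_l)$. The ratio has sign $(-1)^{k-1}$. ∎

*Proof of Theorem 1.* Since $\mu$ has infinite support, Lemma 8(1) shows that the pair is regular of every order. Also $g\ne0$, because $m>0$. Let $\tau_1<\dots<\tau_k$ be the sign changes of $g$ in $(0,\infty)$, so that $k\le c-1$. Choose $\eta=\pm1$ so that $\eta g(t)$ has the sign of $\prod_l(\tau_l-t)$ outside a finite set.

**Part 2.** Append $2r$ entries to the list. Since $k+2r+1\le c+2r$, Lemma 8(2) gives a function $v$ in the enlarged space with the sign of $\prod_l(\tau_l-t)\prod_{l=1}^r(t_l-t)^2$. Then $\Lambda v=0$ and $\langle g,v\rangle\ne0$. Thus $Rv\ne0$, and the objective strictly increases. The argument applies to every nonempty list, and the empty list is covered by $m>0$. So $(\mathrm S_r)$ holds, and Lemma 7 applies.

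**Part 1.** Let $r=1$. The key observation is:

> $(\ast)$ If $u$ has length $k+3$ and $R$ vanishes on $V_{(u_1,\dots,u_{k+2})}$, then $\eta R\phi[u]<0$.

To see this, take $v$ from Lemma 8(2) with zeros $\tau_1,\dots,\tau_k,t_1,t_1$. Then $R\phi[u]=Rv=-\eta\int|gv|\,d\mu$.

If $k+3\le c$, applying $(\ast)$ to a sublist of $s$ contradicts $R|_{V_s}=0$. Hence $k\in\{c-2,c-1\}$.

By symmetry it suffices to treat indices $1,2$ with $s_1\le s_2$. Let $W=V_{(s_3,\dots,s_c)}$, and define $a'$ and $b'$ by
$$g\equiv a_2\phi[s]+a'\phi[s_{-2}]\pmod W,\qquad b'=R\phi[s,s_1,s_2].$$
The recursion $\phi[s_{-1}]-\phi[s_{-2}]=(s_2-s_1)\phi[s]$ gives $a_2-a_1=(s_2-s_1)a'$. Similarly, $b_2-b_1=(s_2-s_1)b'$. By Lemma 6,
$$\partial_2J-\partial_1J=2(s_2-s_1)E,\qquad E=a'b_2+a_1b'.$$
In particular, $(\partial_2-\partial_1)^2J=4E$ when $s_1=s_2$. Both (a) and (b) therefore follow from the implication
$$(a_1b_1)(a_2b_2)\le0\ \Longrightarrow\ E<0. \tag{6}$$
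Assume the left side of (6).

*Case $k=c-1$.* For $i=1,2$, take $v\in\phi[s]+V_{s_{-i}}$ from Lemma 8(2) with zeros $\tau_1,\dots,\tau_{c-1}$. The function $g-a_iv\in V_{s_{-i}}$ has $c-1$ zeros, so it vanishes identically. Hence $\eta a_i>0$, and consequently $b_1b_2\le0$.

The function $H(u)=R\phi[s,u]$ satisfies $H(s_i)=b_i$, so it has a zero $z\in[s_1,s_2]$. Then $R$ vanishes on $V_{(s,z)}$, and $(\ast)$ gives $\eta H[z,u]<0$ for every $u\in I$. Thus
$$a_ib_i=(s_i-z)\,a_iH[z,s_i],\qquad a_iH[z,s_i]<0 .$$
If $s_1<s_2$, this yields $a_2b_2<a_1b_1$, so $E<0$. If $s_1=s_2=z$, then $E=a_1H[z,z]<0$.

*Case $k=c-2$.* Now $(\ast)$ gives $\eta b_i<0$, so $a_1a_2\le0$. Choose $\theta\in[0,1]$ with $\theta a_1+(1-\theta)a_2=0$. Then
$$a_2=\theta(s_2-s_1)a',\qquad a_1=-(1-\theta)(s_2-s_1)a',$$
and therefore
$$g\equiv a'\big(\theta\phi[s_{-1}]+(1-\theta)\phi[s_{-2}]\big)\pmod W .$$
Take $v_i\in\phi[s_{-i}]+W$ from Lemma 8(2) with zeros $\tau_1,\dots,\tau_{c-2}$. The function $g-a'(\theta v_1+(1-\theta)v_2)\in W$ has $c-2$ zeros, so it vanishes identically. Hence $\eta a'>0$, and
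$$E=a'\big(\theta b_2+(1-\theta)b_1\big)<0 .$$
This proves (6). ∎

### B.2 Proof of Theorem 2

We show that the population pairs converge smoothly, up to equivalence, to spectral pairs. We then pass to the empirical pair. By Arzelà–Ascoli, pointwise convergence on a dense set is smooth convergence whenever each derivative is uniformly bounded.

For MMD, let $X,Y,Y'$ be independent with the pooled law. Expanding $h_\sigma h_{\sigma'}$ gives
$$G/8=\mathbb E[\kappa_\sigma(X,Y)\kappa_{\sigma'}(X,Y)]-2\,\mathbb E[\kappa_\sigma(X,Y)\kappa_{\sigma'}(X,Y')]+\mathbb E\kappa_\sigma\,\mathbb E\kappa_{\sigma'}. \tag{7}$$
For Gaussian kernels, put $u=4/(\sigma^2+4)$ and $v=4/(\sigma'^2+4)$. Under $\mathcal N(0,\mathbf I_d)$, Gaussian integration shows that the three expectations in (7) equal $((1-u)(1-v))^{d/2}$ times, respectively,
$$(1-uv)^{-d/2},\qquad(1-uv/4)^{-d/2},\qquad1. \tag{8}$$
We also note that a pair
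$$m=u^k,\qquad G=\sum_{j\ge0}\mu_j(uv)^j,\qquad\mu_0\ge0,\quad\mu_j>0\ \ (j\ge1), \tag{9}$$
is equivalent to a spectral pair with one scale. Indeed, multiplying by $\varrho=u$ and setting $s=-\log u$ gives (3) with $t_1=k+1$ and $\mu=\sum_j\mu_j\delta_{j+1}$.

**Family (A).** Write $a=\sigma^{-2}=\zeta/\sqrt{8D}$, so that $\zeta$ ranges over a fixed window. With $\Delta=P_0-Q_0$, we have $m=(1-u)^{D/2}m_0(a)$, where
$$m_0(a)=\iint e^{-a\|x-y\|^2}\Delta(dx)\Delta(dy).$$
Sub-Gaussian laws are determined by their moments, so there is a lowest degree $k\ge1$ at which the moments of $P_0$ and $Q_0$ differ. For real $a\downarrow0$ and a standard normal vector $\xi$,
$$m_0(a)=\mathbb E|\widehat\Delta(\sqrt{2a}\,\xi)|^2\sim Ca^k,\qquad C=\frac{2^k}{k!^2}\,\mathbb E\Big(\int\langle\xi,x\rangle^k\Delta(dx)\Big)^2>0 .$$
Taylor's formula for the exponential then gives $m_0(a)=Ca^k+O(|a|^{k+1})$ on $\operatorname{Re}a\ge0$. Hence $(8D)^{k/2}m_0\to C\zeta^k$.

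Each expectation in (7) factors into its value under $(P_0+Q_0)/2$, which tends to 1, and its value under $\mathcal N(0,\mathbf I_D)$. Since $Duv/2\to\zeta\zeta'$, (8) gives
$$\frac{G}{8((1-u)(1-v))^{D/2}}\to e^{\zeta\zeta'}-2e^{\zeta\zeta'/4}+1=\sum_{j\ge1}\frac{1-2\cdot4^{-j}}{j!}(\zeta\zeta')^j .$$
Both limits are locally uniform for complex $\zeta,\zeta'$ with positive real parts, so they are smooth. The limiting pair has the form (9).

**Family (B).** The pooled law is within $O(\epsilon)$ of $P$ in total variation, and terms that join different blobs vanish as $L\to\infty$. By (8),
$$\frac{G}{8((1-u)(1-v))^{d/2}}\to\frac{(1-uv)^{-d/2}}N-\frac{2(1-uv/4)^{-d/2}}{N^2}+\frac1{N^2}.$$
The constant coefficient of this series in $uv$ is nonnegative, and all other coefficients are positive.

After recentring, each blob's density difference divided by $\epsilon$ converges in $L^1$. Hence the cross-blob terms of $m/\epsilon^2$ vanish in the limit, and each derivative of $m/\epsilon^2$ is bounded. A single blob contributes $N^{-2}(1-u)^{d/2}$ times
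$$2\big(1-e^{-\epsilon^2\|b_k\|^2u/4}\big)=\tfrac12\epsilon^2\|b_k\|^2u+o(\epsilon^2)$$
in the mean case. In the covariance case it contributes the same factor times
$$1-2\det(\mathbf I+\tfrac{\epsilon u}2B_k)^{-1/2}+\det(\mathbf I+\epsilon uB_k)^{-1/2}=\frac{\epsilon^2u^2}{16}\big((\operatorname{tr}B_k)^2+2\operatorname{tr}B_k^2\big)+o(\epsilon^2).$$
So the limit is equivalent to (9), with $m=u$ or $m=u^2$.

**Family (C).** Write the kernel as $K_\sigma(\omega(x-y))$ with $\sigma\in I$, and write $f=\sum_\xi c_\xi e^{i\xi\cdot x}$. Substituting $y=x+z/\omega$ gives
$$\omega^dm(\sigma)=4\int K_\sigma(z)\int(pf_\omega)(x)\,(pf_\omega)(x+z/\omega)\,dx\,dz .$$
The inner integral is uniformly bounded. By continuity of translation in $L^2$ and the Riemann–Lebesgue lemma, it tends to $\|p\|_2^2\sum_\xi|c_\xi|^2e^{i\xi\cdot z}$.

Since $p$ is bounded, the last two terms of (7) are $O(\omega^{-2d})$. The same substitution handles the first term, and we obtain
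$$\omega^dm\to4\|p\|_2^2\sum_\xi|c_\xi|^2\widehat K_\sigma(\xi),\qquad\omega^dG\to8\|p\|_2^2\int K_\sigma K_{\sigma'}. \tag{10}$$
The convergence is smooth, because each $\sigma$-derivative of $K_\sigma$ is bounded in $L^1\cap L^\infty$.

Now $\widehat K_\sigma(\xi)$ is a constant times $\sigma^d\phi_s(\|\xi\|^2)$. For the Gaussian, $s=\sigma^2/4$. For the Laplacian, $s=\sigma^2$ and $\nu=(d+1)/2$. By Plancherel's identity, the limit is equivalent to (3) with $r$ scales and $\mu(dt)=t^{d/2-1}dt$.

**Family (D).** The kernel, the null law, and the difference between the joint and product densities all factor over $x$ and $y$. Up to constants, $m$ and $G$ are therefore products of the corresponding functions for two instances of (C). A product of two exponential spectral pairs with one scale is again such a pair, with scale $t_1+\tilde t_1$ and measure $\mu*\tilde\mu$.

**From the population to the sample.** By the proof of Theorem 1 and by Lemma 7, far enough along each family the population pair is attractive, or has $(\mathrm S_r)$, as required. Fix such a problem.

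On its window, each bandwidth derivative of $h_\sigma$ is a bounded continuous function of the data, with bounds uniform in $\sigma$. So weak convergence of data laws implies smooth convergence of population pairs. The property therefore holds on a weak neighbourhood.

For any data law and any fixed $\sigma,\sigma'$, we have, with an absolute constant $C$,
$$\mathbb E(U_n-m)^2+\mathbb E(\widehat G-G)^2\le C/n. \tag{11}$$
The first term is the variance of a bounded $U$-statistic. For the second, two summands of $\widehat G$ with disjoint indices involve a bounded number of resampled points. These points come from distinct observations with probability $1-O(1/n)$. Replacing repeated observations by fresh ones couples them to independent draws from the null law. Also, only an $O(1/n)$ fraction of pairs of summands share an index. Expanding the square gives (11).

Empirical pairs obey deterministic bounds on every derivative. By Arzelà–Ascoli and Lemma 7, there are finitely many evaluation points and a tolerance such that agreement with the population pair at these points, within that tolerance, implies the property. By (11) and Chebyshev's inequality, this agreement has probability $1-O(1/n)$. ∎

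### B.3 Proof of Theorem 3

Let $J^*=\max J$ and $\operatorname{diam}s=\max_{i,j}|s_i-s_j|$. Constants may depend on the pair and on $c$.

**The cost of spreading.** We claim that, for some $c_0>0$,
$$J^*-J(s)\ge c_0(\operatorname{diam}s)^q\qquad(s\in I^c). \tag{12}$$
By compactness it suffices to check this near each maximizer $z\mathbf 1$.

If the gradient there is nonzero, then $z$ is an endpoint of $I$, and all partial derivatives are equal and point outward. Hence $J^*-J(s)\ge c_0\sum_i|s_i-z|$ nearby.

If the gradient is zero, symmetry and (b) make the Hessian negative definite on $\mathbf 1^\perp$. Let $\bar s$ be the mean entry of $s$. The gradient at $\bar s\mathbf 1$ is parallel to $\mathbf 1$, so Taylor's formula gives $J(s)\le J(\bar s\mathbf 1)-c_0\|s-\bar s\mathbf 1\|^2$ nearby. This proves (12).

**The cost of the ridge.** Write $v_\beta=\sum_i\beta_i\phi_{s_i}$. Since $J_\lambda=\max_\beta(2\Lambda v_\beta-\|v_\beta\|^2-\lambda\|\beta\|^2)$, (5) gives
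$$J-J_\lambda=\min_\beta\big(\|v_\beta-g\|^2+\lambda\|\beta\|^2\big).$$
Put $\Pi_i=\prod_{j\ne i}(s_i-s_j)$. By Newton's formula, $v_\beta\equiv\beta_i\Pi_i\phi[s]$ modulo $V_{s_{-i}}$. By regularity and compactness, $\|v_\beta-g\|^2\ge c_1(\beta_i\Pi_i-a_i)^2$ for some $c_1>0$. Minimizing over $\beta_i$ gives the lower bound in
$$\max_i\frac{c_1\lambda a_i^2}{c_1\Pi_i^2+\lambda}\le J-J_\lambda\le\lambda\sum_i\frac{a_i^2}{\Pi_i^2}. \tag{13}$$
The upper bound holds for distinct entries, because $\beta_i=a_i/\Pi_i$ gives $v_\beta=g$.

**Balancing the two costs.** Put $\delta=\lambda^{1/(2c-2+q)}$. Take a maximizer of $J$, with zero gradient if $q=2$, and place $c$ points of $I$ next to it at spacing $\delta$. By (13), this pool has
$$J_\lambda\ge J^*-C\delta^q-C\lambda\delta^{-2(c-1)}=J^*-2C\delta^q .$$
So every maximizer of $J_\lambda$ satisfies $(J^*-J)+(J-J_\lambda)\le2C\delta^q$, where both terms are nonnegative.

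By (12), all its gaps are $O(\delta)$. It also approaches the set of maximizers of $J$, so Lemma 6 keeps each $|a_i|$ bounded away from zero. The lower bound in (13) now gives $\Pi_i^2\ge c_2\lambda\delta^{-q}=c_2\delta^{2(c-1)}$ for small $\lambda$. Each of the $c-1$ factors of $\Pi_i$ is $O(\delta)$, so each has absolute value at least a constant times $\delta$. ∎

### B.4 Proof of Proposition 4

**Part 1.** Let $\ell_j$ be the orthonormal Laguerre polynomials for the weight $x^\gamma e^{-x}$. The functions
$$\psi_j(t)=(2z)^{(\gamma+1)/2}\ell_j(2zt)e^{-zt},\qquad j<c,$$
form an orthonormal basis of $V_{z\mathbf 1}$. Hence
$$J(z\mathbf 1)=\Psi(2z),\qquad\Psi(x)=x^{\gamma+1}e^{-x}\sum_{j<c}\ell_j(x)^2 .$$
The function $\Psi$ vanishes at $0$ and at $\infty$. By Theorem 1, every non-collapsed pool is beaten by a collapsed one. So the maximum exists, and all maximizers are collapsed.

At a maximizer, Lemma 6 gives $b_i=0$, so $R\psi_c=0$. Since $\psi_c\perp g$, this says that $\psi_c(1)=0$, that is, $L_c^{(\gamma)}(2z)=0$.

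The three-term recurrence has diagonal coefficients $2j+\gamma+1$ and squared off-diagonal coefficients $j(j+\gamma)$. It gives
$$\int_0^\infty\Psi=c(c+\gamma),\qquad\int_0^\infty x\Psi=c(c+\gamma)(2c+\gamma).$$
Any function on $(0,\infty)$ with $0\le\Psi\le M$ satisfies $\int x\Psi\ge(\int\Psi)^2/(2M)$. Since $c\ge2$ and $\gamma\ge-1/2$,
$$\max\Psi\ge\frac{c(c+\gamma)}{2(2c+\gamma)}\ge\frac c5 .$$

**Part 2.** Put $y_i=\log s_i$. The correlation matrix has entries $\operatorname{sech}^{d/2}((y_i-y_j)/2)$. So the $y_i$ of a $\rho$-diverse pool are separated by some $\Delta=\Delta(\rho,d)>0$. Ingham's inequality [16] states that, for such points,
$$\int_{|\xi|\le2\pi/\Delta}\Big|\sum_j\beta_je^{i\xi y_j}\Big|^2d\xi\ge c_\Delta\|\beta\|^2,$$
where $c_\Delta>0$ does not depend on the number of points.

The Fourier transform of $\operatorname{sech}^{d/2}(y/2)$ is a positive multiple of $|\Gamma(d/4+i\xi)|^2$, which is positive and continuous. Hence the least eigenvalue of the correlation matrix is bounded below in terms of $\rho$ and $d$ alone. It follows that $J\le C\sum_is_i^{d/2}e^{-2s_i}$. This sum is uniformly bounded when the $\log s_i$ are $\Delta$-separated. ∎

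### B.5 Proof of Theorem 5

We use Hall's theorem [17, Theorem 1]. Let $H=H_n$ be a symmetric, degenerate, square-integrable core, and put $\Gamma_H(x,y)=\mathbb E[H(X,x)H(X,y)]$. If
$$\frac{\mathbb E\Gamma_H^2+n^{-1}\mathbb EH^4}{(\mathbb EH^2)^2}\to0,$$
then $\sum_{i<j}H(X_i,X_j)$, divided by its standard deviation, tends to $\mathcal N(0,1)$. A law that depends on $n$ is allowed, by writing the $X_i$ as functions of uniform variables.

**The Gaussian limit.** Fix a pool of distinct bandwidths, and let $\mathbf h$ be its vector of cores. By (10),
$$n\omega^{d/2}\,\mathbb E\mathbf U\to\vartheta\,\mathbf m_\infty,\qquad\omega^d\mathbf G\to\mathbf G_\infty,\qquad\mathbf m_\infty^\top\mathbf G_\infty^{-1}\mathbf m_\infty=C_0J(s).$$
Here $J$ is the objective of (4), and $C_0>0$ depends only on $p$ and $d$. By (11) and $\omega^{2d}/n\to0$, also $\omega^d\widehat\Sigma\to\mathbf G_\infty$ in probability.

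The conditional mean $\mathbb E[\mathbf h(w,w')\mid w]$ is uniformly $O(\epsilon\omega^{-d})$. So the linear Hoeffding term of $n\omega^{d/2}\mathbf U$ has variance $O(n\epsilon^2\omega^{-d})\to0$.

Let $\mathbf h^\circ$ be the degenerate part of $\mathbf h$. Attach the $B$ bootstrap signs to each observation. For vectors $\beta_0,\dots,\beta_B$, not all zero, consider the degenerate core
$$H=\beta_0^\top\mathbf h^\circ+\sum_{b=1}^B\varepsilon^b\varepsilon'^b\,\beta_b^\top\mathbf h .$$
Its summands are uncorrelated. The densities of $P$ and $Q$ are $(1+O(\epsilon))p$, and $\epsilon\to0$. Hence $2\omega^d\,\mathbb EH^2\to\sum_b\beta_b^\top\mathbf G_\infty\beta_b>0$.

Moreover, $H$ is bounded and $\sup_x\mathbb E|H(x,X)|=O(\omega^{-d})$. It follows that $\mathbb EH^4=O(\omega^{-d})$, $\sup|\Gamma_H|=O(\omega^{-d})$ and $\mathbb E|\Gamma_H|=O(\omega^{-2d})$. Hall's ratio is therefore $O(\omega^{-d}+\omega^d/n)\to0$.

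By the Cramér–Wold device, the whitened training, test and bootstrap vectors converge jointly to independent vectors
$$Z',Z\sim\mathcal N(\theta,\mathbf I),\qquad Z^1,\dots,Z^B\sim\mathcal N(0,\mathbf I),\qquad\|\theta\|^2=C_0\vartheta^2J(s),$$
with $F=\operatorname{sgn}Z'$. Almost surely, all coordinates are nonzero and the nonzero statistics among $\mathcal T,\mathcal T^1,\dots,\mathcal T^B$ are distinct. The decision is locally constant at such points, so the power converges to its value in this Gaussian experiment.

**Diverse pools.** If $Z$ is replaced by a standard normal vector, the $B+1$ statistics are exchangeable and the rejection probability is at most $\alpha$. The replacement changes the law by at most $\|\theta\|$ in total variation. By Proposition 4(2), we can fix $\vartheta>0$ so that $\|\theta\|\le\delta$ for every $\rho$-diverse pool.

**Nearly collapsed pools.** By Proposition 4(1) and continuity, for each $c$ there is a pool of distinct bandwidths with $J\ge c/6$ and all correlations above $1-\delta$.

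Each $\mathcal T^b$ has mean $c/2$ and variance $5c/4$. The summands of $\mathcal T$ are independent and equal
$$Y_i=\tfrac12Z_i^2+\tfrac12F_iZ_i|Z_i|=Z_i^2-Z_i^2\,\mathbb 1\{F_iZ_i<0\}.$$
Both $\mathbb EF_i$ and $\mathbb EZ_i|Z_i|$ have the sign of $\theta_i$, so $\mathbb EY_i\ge(1+\theta_i^2)/2$. For $\theta_i\ge0$,
$$\mathbb E\big[Z_i^4\,\mathbb 1\{F_iZ_i<0\}\big]\le\mathbb E\big[Z_i^4\,\mathbb 1\{Z_i<0\}\big]+\mathbb EZ_i^4\,\Pr(Z_i'<0)\le C,$$
and the case $\theta_i<0$ is symmetric. Since $\operatorname{Var}Z_i^2=2+4\theta_i^2$, we obtain $\operatorname{Var}Y_i\le C(1+\theta_i^2)$.

The test rejects whenever $\mathcal T>\max_b\mathcal T^b$. Chebyshev's inequality at the level $c/2+\|\theta\|^2/4$ therefore bounds the acceptance probability by
$$C_B\,\frac{c+\|\theta\|^2}{\|\theta\|^4}.$$
Since $\|\theta\|^2\ge C_0\vartheta^2c/6$, this is below $\delta$ for large $c$. We take $\sigma^\star$ to be the corresponding pool. ∎
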